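\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{On the Exact Cost of Sensor Memory in the\\ Distributed Test of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the distributed test of independence when the remote sensor is limited in memory as well as in rate. The Ahlswede--Csisz\'ar exponent $\xi(R)$ presumes a sensor that can hold its entire record. We allow instead an arbitrary one-pass sensor that carries $m$ nats from one sample to the next, with no restriction on its delay or on the detector. For every fully supported pair on finite alphabets and every rate with $0<\xi(R)<I(X;Y)$, we prove that the best \textsc{Type II} error exponent is
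\[
\xi(R)-(1+o(1))\,\xi'(R)\,h(R)\,\frac{\log m}{2m},\qquad m\to\infty .
\]
Here $h(R)$ is a single-letter quantity: the least entropy of a time-shared scalar quantization of $X$ from which $\xi(R)$ can still be reached. We also give matching bounds at finite sample size $n$, for fixed or vanishing \textsc{Type I} error. In particular, a memory of order $\sqrt n\log n$ is necessary and sufficient to approach $\xi(R)$ at the centralized speed $1/\sqrt n$. The same argument gives the exact leading redundancy of lossy source coding with a finite-state encoder.
\end{abstract}

\section{Introduction}
In decision-making over sensor networks, a small device observes a long stream of measurements and reports to a fusion center that is far better equipped. Information theory has mostly described the weakness of such a device by the rate of its link. In the basic model of Ahlswede and Csisz\'ar \cite{AC}, a sensor describes $X_1^n$ at rate $R$, and a detector that observes $Y_1^n$ decides whether the two sequences are independent. The best exponent $\xi(R)$ of the \textsc{Type II} error is the information bottleneck function \cite{IB}. The codes that reach it, however, store more and more samples before sending anything.

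Espinosa, Silva and Piantanida \cite{ESP} asked how well $e^{-n\xi(R)}$ predicts the error of a system with finite resources. Their sensor encodes consecutive blocks of $l$ samples separately, and gives up about $\xi'(R)\log l/(2l)$ of the exponent. The choice $l=n^{1/3}$ yields a gap of order $n^{-1/3}\log n$, against $n^{-1/2}$ in the centralized test \cite{Strassen}. They conjectured that the slower speed is due to the communication constraint, and asked whether it has a converse.

For an unrestricted sensor it does not, since a single long block restores the order $n^{-1/2}$. What distinguishes the sensor of \cite{ESP} is its small memory, and this suggests a different question: what is the best that \emph{any} sensor can do with that memory? The sensor need not work in blocks. It may slide a window, search a trellis, store coarse versions of many samples, or postpone part of its output indefinitely. In lossless coding, leaving the block structure turns a polynomial redundancy into an exponentially small one \cite{SMFZ}. This paper answers the question to leading order, including the constant.

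\subsection{Summary of contributions}
\begin{enumerate}
\item Theorem \ref{th1} shows that a sensor with $m$ nats of memory loses $(1+o(1))\xi'(R)h(R)\log m/(2m)$ of the exponent, where $h(R)$ is the single-letter quantity in (\ref{h}). No uniqueness or nondegeneracy of the optimal test channel is assumed. The main part is the converse, which covers all finite-state sensors.
\item Theorem \ref{th2} gives matching bounds for finite $n$. When $h(R)=H(X)$, each achievability bound of \cite[Th.~2]{ESP} turns out to be exact to leading order for sensors that can just store one of the blocks used there. The centralized speed requires a memory of order $\sqrt n\log n$.
\item We evaluate $h(R)$ in examples, and show that it can jump as the rate varies. We also obtain the corresponding law for lossy source coding with a finite-state encoder (Theorem \ref{th3}).
\end{enumerate}

\subsection{Related works}
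Without a memory limit, exponentially small \textsc{Type I} errors were studied in \cite{HK}. A converse with a gap of order $n^{-1/2}$ is in \cite[Th.~4.11]{LHV}, and achievability at that order follows from the methods of noisy source coding \cite{KV}. We claim no novelty for that order. At the other extreme, memoryless quantizers for testing are treated in \cite{CGE,IKST}. Finite memory at the detector is a different classical subject \cite{HC}.

The redundancy $\log l/(2l)$ of lossy block codes was established by Zhang, Yang and Wei \cite{ZYW}, and our achievability proof is a variant of that random-coding calculation. Fan \cite{Fan} recently found exact coefficients in which uninformative outputs give a discount, much as time sharing does in $h(R)$. Short processing blocks inside a long record appear in \cite{KW}. These works assume a block structure. Finite-state transmission systems were studied in \cite{GS}, while the trellis bounds of \cite{VO} count the states of the decoder. We know of no earlier result that identifies the redundancy, or its order, when only the memory of the encoder is bounded.

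Our converse borrows from work on Talagrand's convolution conjecture \cite{Tal}, which was recently settled \cite{Chen,LGF,Shap,Marsh}. Cutting off a level set and applying a logarithmic Sobolev inequality follows \cite[Lemma 4]{Chen} and \cite[Sec.~4]{Marsh}. Summation by parts inside each component of a mixture is used in \cite{Shap}. Those works bound the probability that a smoothed density is \emph{large}. Here we must also control the levels near one, which describe a sensor that has discarded information without yet sending any. Lemma \ref{level} does this by means of posterior replicas. We combine it with a form of the pinning technique of \cite{Mon,RT}.

Section \ref{setting} describes the model. Sections \ref{asym} and \ref{finite} state the asymptotic and finite-length results, Section \ref{examples} gives applications, and Section \ref{final} concludes. The theorems are proved in the Appendix.

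\section{Problem Setting and Preliminaries}\label{setting}
Logarithms are natural, and rate and memory are measured in nats. Let $P_{XY}$ be a distribution on a finite set $\X\times\Y$ with $P_{XY}(x,y)>0$ for all $(x,y)$. This is the bounded log-likelihood condition of \cite[Th.~2]{ESP}. Write $P=P_X$ and $W=P_{Y|X}$, and let $\KL(\cdot\|\cdot)$ denote divergence. The hypotheses are
\[
H_0:(X_1^n,Y_1^n)\sim P_{XY}^n,\qquad H_1:(X_1^n,Y_1^n)\sim (P_XP_Y)^n .
\]

An \emph{$(n,R,m)$-sensor} has at most $e^m$ states, a fixed initial state $S_0$, and arbitrary update maps
\[
(S_t,B_t)=f_t(S_{t-1},X_t),\qquad t=1,\dots,n,
\]
where $B_t$ is a finite, possibly empty, binary string. Its \emph{message} is the concatenation $B_1\cdots B_n$, which must have at most $nR/\log2$ bits for every input. Thus memory means what is carried between samples, and the computation of $f_t$ is not charged. The detector is any function of the message and $Y_1^n$.

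Let $\beta_n(\epsilon,R,m)$ be the least \textsc{Type II} error probability over all such sensors and detectors whose \textsc{Type I} error probability is at most $\epsilon$. We write $\beta_n(\epsilon,R)$ when the memory is unlimited.

\subsection{Review of distributed hypothesis testing results}
The next two results give the context. Our proofs do not use them.

\begin{lemma}[\cite{AC}]
For every $\epsilon\in(0,1)$,
\[
\lim_{n\to\infty}-\frac1n\log\beta_n(\epsilon,R)=\xi(R)\triangleq\max_{U-X-Y,\ I(U;X)\le R}I(U;Y).
\]
\end{lemma}

\begin{lemma}[\cite{ESP}]\label{esp}
The same limit holds for vanishing $\epsilon_n$ with $\log(1/\epsilon_n)=o(n)$. If $\epsilon_n=1/\log n$ or $\epsilon_n=n^{-p}$, blocks of length $n^{1/3}$ give
\[
\xi(R)+\frac1n\log\beta_n(\epsilon_n,R)\le\Big(\frac{\xi'(R)}6+o(1)\Big)\frac{\log n}{n^{1/3}} .
\]
If $\epsilon_n=e^{-n^p}$ with $0<p<1$, blocks of length $n^{(1-p)/3}$ give the same bound with $n^{1-p}$ in place of $n$ on the right.
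\end{lemma}

\subsection{The storage entropy}
Throughout, $0<\xi(R)<I(X;Y)$. Then $\xi'(R)$ exists and is positive (Lemma \ref{dual}). Consider finite random variables $(K,T,U)$ such that $K$ is independent of $(X,Y)$, $T$ is a function of $(K,X)$, and $U-(K,T)-(X,Y)$ is a Markov chain. We define the \emph{storage entropy}
\begin{equation}\label{h}
h(R)\triangleq\inf\big\{H(T|K):\ I(U;X|K)\le R,\ I(U;Y|K)=\xi(R)\big\}.
\end{equation}
Here $K$ is a time-sharing variable, and $T$ is a scalar quantization of $X$ that costs nothing in the exponent. One has $R\le h(R)\le H(X)$. Put
\[
\kappa(R)\triangleq\tfrac12\,\xi'(R)\,h(R)>0 .
\]

\section{Asymptotic Result}\label{asym}
We first let the sample size grow while the memory stays fixed.

\begin{theorem}\label{th1}
Assume that $\limsup_n\epsilon_n<1$ and $\log(1/\epsilon_n)=o(n)$. Then the lower and the upper limit of $-\frac1n\log\beta_n(\epsilon_n,R,m)$ as $n\to\infty$ are both equal to
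\[
\xi(R)-\big(\kappa(R)+o(1)\big)\frac{\log m}{m},\qquad m\to\infty .
\]
\end{theorem}

In the direct part, the sensor stores the symbols $T$ losslessly until its memory is full. It then vector-quantizes them, sends the index, and starts again. On average this happens once every $m/h(R)$ samples, and it wastes $\frac12\log m$ nats of rate each time.

The converse finds such cycles in an arbitrary sensor. The wasted rate is written as a sum of losses over time windows. Suppose that a window of length $L$ loses less than $(\frac12-\delta)\log L$. We show that the sensor has then revealed only $o(L)$ nats during the window, and that its final state contains essentially all the symbols $T$ of the window, for a quantizer that is optimal at slope $\xi'(R)$. Hence any window whose symbols do not fit in memory loses $\frac12\log L$. Finally we cut the time axis into such windows, at places that depend on the data.

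\section{Finite-length Result}\label{finite}
Theorem \ref{th1} follows from bounds that are uniform in the sample size, the memory and the \textsc{Type I} restriction. Define the gap
\[
\Delta_n(\epsilon,R,m)\triangleq\xi(R)+\frac1n\log\beta_n(\epsilon,R,m).
\]

\begin{theorem}\label{th2}
For every $\delta\in(0,1)$ there are $m_0$ and $C$, depending only on $(P_{XY},R,\delta)$, such that for all $n\ge m\ge m_0$ and $0<\epsilon\le1-\delta$,
\begin{align}
\Delta_n(\epsilon,R,m)&\ge(1-\delta)\,\kappa(R)\frac{\log m}{m}-\frac{C}{\sqrt n},\label{lower}\\
\Delta_n(\epsilon,R,m)&\le(1+\delta)\,\kappa(R)\frac{\log m}{m}+C\sqrt{\frac{\log(e/\epsilon)}{n}} .\label{upper}
\end{align}
\end{theorem}

\subsection{Discussion of Theorem \ref{th2}}
\textbf{(i)} Suppose that $h(R)=H(X)$, and let $m=H(X)n^{1/3}$, the memory that holds $n^{1/3}$ samples. For constant, logarithmic or polynomial $\epsilon_n$,
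\[
\Delta_n(\epsilon_n,R,m)=\Big(\frac{\xi'(R)}6+o(1)\Big)\frac{\log n}{n^{1/3}} .
\]
This is the bound of Lemma \ref{esp}, now as an equality. The same happens for $\epsilon_n=e^{-n^p}$ and $m=H(X)n^{(1-p)/3}$. So the converse sought in \cite{ESP} holds once memory is taken into account.

\textbf{(ii)} If $h(R)<H(X)$, storing the raw samples is strictly suboptimal. A scalar quantizer in front of the buffer gains the factor $h(R)/H(X)$, and no other processing gains more.

\textbf{(iii)} The proof of (\ref{lower}) is unchanged if $f_t$ may also read, at no cost, all the bits sent so far. It also allows randomness shared with the detector, by conditioning on the seed.

\textbf{(iv)} Full support cannot simply be dropped. If $Y$ is a uniform bit $X$ erased with probability $\alpha$, then $\xi(R)=(1-\alpha)R$ for $R\le\log 2$. A one-state sensor attains this by forwarding the first samples.

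\subsection{Interpretation of Theorem \ref{th2}}
For fixed $\epsilon$ there are two regimes. If $m\to\infty$ and $m=o(\sqrt n\log n)$, the gap is asymptotic to $\kappa(R)\log m/m$, and collecting more samples does not reduce it. On the other hand, $\Delta_n\le O(1/\sqrt n)$ holds if and only if $m=\Omega(\sqrt n\log n)$; outside the range $m_0\le m\le n$ this follows by monotonicity in $m$. For a long record, the least memory that brings the exponent within $\Delta$ of $\xi(R)$ is
\[
m=(1+o(1))\frac{\kappa(R)}{\Delta}\log\frac1\Delta,\qquad\Delta\to0 .
\]

\section{Application Examples}\label{examples}
The values of $h(R)$ in the first two examples are verified in Appendix \ref{appex}.

\emph{A binary observation at the detector.} Suppose that $\Y=\{0,1\}$, that the numbers $W(1|x)$ are distinct, and that $\xi(R)>R\xi'(R)$. Then $h(R)=H(X)$, however small the rate is. In particular, let $X$ be a uniform bit and $W$ a binary symmetric channel with crossover $p\in(0,\frac12)$. Write $R=\log2-H_b(d)$ with $0<d<\frac12$, where $H_b$ is the binary entropy, and put $d'=d(1-p)+p(1-d)$. With $k$ \emph{bits} of memory the exponent falls short of $\xi(R)$ by
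\[
(1+o(1))\,(1-2p)\,\frac{\log((1-d')/d')}{\log((1-d)/d)}\cdot\frac{\log k}{2k}.
\]

\emph{A jump in the cost of memory.} Let $X=(X',X'')$ and $Y=(Y',Y'')$ consist of two independent binary symmetric pairs, with crossovers $0<p_1<p_2<\frac12$. Then $h(R)=\log2$ when $\xi'(R)\ge(1-2p_2)^2$, and $h(R)=2\log2$ otherwise. The cost of memory doubles at the rate where the second component starts to be described, although $\xi$ and $\xi'$ are continuous there.

\emph{Lossy source coding.} Let $P$ have full support, and let $d:\X\times\hat\X\to[0,\infty)$ be a distortion measure with $\hat\X$ finite and distortion-rate function $D(R)$. Let $D_n(R,m)$ be the least expected distortion per letter over $(n,R,m)$-sensors and arbitrary decoders. Define $h(R)$ by (\ref{h}), with the last condition replaced by the requirement that the best estimate of $X$ from $(U,K)$ have expected distortion $D(R)$.

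\begin{theorem}\label{th3}
If $D(\infty)<D(R)<D(0)$, then the lower and the upper limit of $D_n(R,m)$ as $n\to\infty$ are both equal to
\[
D(R)+(1+o(1))\,|D'(R)|\,h(R)\,\frac{\log m}{2m},\qquad m\to\infty .
\]
\end{theorem}

In terms of the number $s$ of encoder states, the optimal redundancy is therefore of order $\log\log s/\log s$.

\section{Summary and Concluding Remarks}\label{final}
We determined the leading term of the loss that a limited sensor memory causes in the test of independence and in lossy source coding. Scalar quantization, lossless buffering and block coding are together optimal to this order, and the constant is governed by the storage entropy.

The converse uses compactness, so it gives no explicit value of $m_0$ and does not identify the next term of the expansion. Sources with zero entries, continuous sources, and sensors that make several passes are not covered.

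\appendices
\section{Proof of Theorems \ref{th1}, \ref{th2} and \ref{th3}}
The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $m$, $\epsilon$, the sensor, or the length of a block or window.

We treat testing and source coding together, through a compact set $\mathcal G$ of functions on $\X$. For testing, $\mathcal G$ consists of the functions
\[
g_p(x)=\sum_yW(y|x)\log\frac{p(y)}{P_Y(y)},
\]
where $p$ ranges over the convex hull of the rows of $W$. For Theorem \ref{th3}, take $\mathcal G=\{-d(\cdot,\hat x):\hat x\in\hat\X\}$, let $\Y$ be a single point, and put $\xi=-D$. With $G(Q)=\max_{g\in\mathcal G}\E_Qg$, in both cases
\[
\xi(R)=\max\{\E\,G(P_{X|U}):I(U;X)\le R\},\qquad \xi(0)<\xi(R)<\xi(\infty),
\]
and the last condition in (\ref{h}) reads $\E\,G(P_{X|U,K})=\xi(R)$.

Given a compact set $\cU\subset(0,\infty)^\X$, let $\cN$ be the set of probability measures $\nu$ on $\cU$ with $\int u(x)\,\nu(du)=1$ for all $x$. Letters $x,x'$ are \emph{$\nu$-equivalent} if $u(x)=u(x')$ for $\nu$-almost every $u$. Let $H_\nu$ be the entropy of the equivalence class of $X\sim P$, and let $R_\nu=\int\E_P[u\log u]\,\nu(du)$.

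\begin{lemma}\label{dual}
The derivative $\lambda=\xi'(R)$ exists and is positive. There is a function $\psi$ on $\X$ with $\E_P\psi=\xi(R)-\lambda R$ such that $\cU=\{e^{(g-\psi)/\lambda}:g\in\mathcal G\}$ has the following properties.
\begin{enumerate}
\item[(a)] $\E_Pu\le1$ for every $u\in\cU$.
\item[(b)] $h(R)$ is the infimum of $\sum_k\alpha_kH_{\nu_k}$ over finite probability vectors $(\alpha_k)$ and finitely supported $\nu_k\in\cN$ with $\sum_k\alpha_kR_{\nu_k}=R$.
\item[(c)] $h(R)$ is the supremum of $a+bR$ over real $a,b$ that satisfy
\begin{equation}\label{line}
a+bR_\nu\le H_\nu\quad\text{for all }\nu\in\cN .
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{appdual}. In view of (a), we call the elements of $\cU$ \emph{bets}. Their logarithms are uniformly bounded. Given a sensor, a \emph{strategy} chooses each bet $U_i\in\cU$ as a function of the message and $Y_1^{i-1}$. Its \emph{deficit} is
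\[
\Gamma\triangleq nR-\sum_{i=1}^n\log U_i(X_i).
\]
We write $\sP$ for probability under $H_0$.

\begin{proposition}\label{ach}
For every $\delta>0$ there are $m_0,C$ such that, for $n\ge m\ge m_0$, some $(n,R,m)$-sensor and some strategy that uses only the message satisfy
\[
\sP\Big(\Gamma>(h(R)+\delta)\frac{n\log m}{2m}+C\log m+Ct\Big)\le e^{-t}\quad\text{for all }t\ge0 .
\]
\end{proposition}

\begin{proposition}\label{conv}
For every $\delta>0$ there is $m_0$ such that, for $n\ge m\ge m_0$, every $(n,R,m)$-sensor and every strategy satisfy
\[
\sP\Big(\Gamma<(h(R)-\delta)\frac{n\log m}{2m}-\log m\Big)\le\delta .
\]
\end{proposition}

\begin{IEEEproof}[Proof of Theorems \ref{th1} and \ref{th2}]
Let $p_i$, in the convex hull of the rows of $W$, be a function of the message and $Y_1^{i-1}$. Take $U_i=e^{(g_{p_i}-\psi)/\lambda}$ and $\imath=\sum_i\log(p_i(Y_i)/P_Y(Y_i))$. Then
\[
\imath=n\xi(R)-\lambda\Gamma+\sum_i\big(\psi(X_i)-\E_P\psi\big)+\sum_i\Big(\log\frac{p_i(Y_i)}{P_Y(Y_i)}-g_{p_i}(X_i)\Big).
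\]
The first sum has bounded, independent, centered terms. Given $X_1^n$, the second is a martingale with bounded increments. By the Azuma--Hoeffding inequality,
\begin{equation}\label{azuma}
\sP\big(|\imath-n\xi(R)+\lambda\Gamma|>C\sqrt{nt}\big)\le4e^{-t}.
\end{equation}

To prove (\ref{upper}), put $t=\log(5/\epsilon)$. We may assume $t\le n$, since $\Delta_n\le\xi(R)$ always. Take the sensor of Proposition \ref{ach} and distributions $p_i$ that correspond to its bets. Accept $H_0$ when
\[
\imath\ge\tau\triangleq n\xi(R)-(1+\delta)\kappa(R)\frac{n\log m}m-C\sqrt{nt}.
\]
Since $t$ and $\log m$ are at most $\sqrt{nt}$, Proposition \ref{ach} and (\ref{azuma}) bound the \textsc{Type I} error by $5e^{-t}=\epsilon$. Under $H_1$ we have $\E e^{\imath}=1$, so the \textsc{Type II} error is at most $e^{-\tau}$.

To prove (\ref{lower}), take any sensor. Let $p_i$ be the law of $Y_i$ under $H_0$, given the message and $Y_1^{i-1}$. It is a mixture of rows of $W$, and $\imath$ is now the log-likelihood ratio of the detector's observation. By Proposition \ref{conv} and (\ref{azuma}), with probability at least $1-\delta/2$,
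\[
\imath\le\tau'\triangleq n\xi(R)-(1-\delta)\kappa(R)\frac{n\log m}m+C\sqrt n .
\]
An acceptance region of $H_0$-probability at least $\delta$ meets $\{\imath\le\tau'\}$ in a set of $H_0$-probability at least $\delta/2$. Its $H_1$-probability is therefore at least $e^{-\tau'}\delta/2$. This proves Theorem \ref{th2}. Theorem \ref{th1} follows by letting $n\to\infty$, as $\delta$ can be arbitrarily small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th3}]
Decoders correspond to strategies, and the expected distortion per letter is $D(R)+\lambda\E\Gamma/n$. Integrating the tail in Proposition \ref{ach} gives the upper bound. There are at most $2e^{nR}$ messages, so summing over them and using (a) gives $\E e^{-\Gamma}\le2$. The negative part of $\Gamma$ thus has mean at most $2$, and Proposition \ref{conv} gives the lower bound.
\end{IEEEproof}

\section{Proof of Proposition \ref{ach}}
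Fix $\eta>0$ and a finitely supported $\nu\in\cN$ with $R_\nu>0$. We first build a code for one block of length $l$.

Draw $2^{\lfloor lR_\nu/\log2\rfloor}$ codewords $u_1^l$ independently from $\nu^l$. The score $\sum_i\log u_i(x_i)$ depends only on the $\nu$-classes of the $x_i$. The sensor stores the sequence of classes seen so far, as long as its probability is at least $e^{-l(H_\nu+\eta)}$. Otherwise it enters an overflow state. This takes at most $e^{l(H_\nu+\eta)}+1$ states at each time. At the end of the block it sends the index of the codeword with the highest score, or a fixed index after an overflow. For the selected codeword $U_1^l$, put
\[
\gamma=lR_\nu-\tfrac12\log l-\sum_{i=1}^l\log U_i(X_i).
\]
We claim that some codebook satisfies
\begin{equation}\label{mgf}
\E e^{c\gamma}\le C,
\end{equation}
with $c,C$ independent of $l$. Since $\gamma\le Cl$ always, we may assume that $l$ is large.

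Let $\Lambda(\theta)=\sum_i\log\int u(X_i)^{1+\theta}\nu(du)$. Then $\Lambda(0)=0$, and $\zeta=\Lambda'(0)-lR_\nu$ is a sum of bounded, independent, centered variables. As $R_\nu>0$, there is a letter $x$ for which $u(x)$ is not $\nu$-a.s.\ constant. Hence, for some $c_1>0$ and outside an event of probability $Ce^{-cl}$, there is no overflow, $\Lambda''\ge c_1l$ on $[-1,1]$, and $|\zeta|\le c_1l/4$. Fix such an input.

For $0\le t\le c_1l/4$ put $\tau=lR_\nu-\frac12\log l-t$. There is $\theta$ with $\Lambda'(\theta)=\tau$ and $|\theta|\le|\tau-\Lambda'(0)|/(c_1l)\le1$. Tilt the law of a codeword by $\prod_iu_i(X_i)^{1+\theta}$. By the Berry--Esseen theorem, for a large constant $C_1$ the score falls in $[\tau,\tau+C_1]$ with tilted probability at least $l^{-1/2}$. Since $\Lambda(\theta)\ge\theta\Lambda'(0)$, an untilted codeword scores at least $\tau$ with probability at least
\[
l^{-1/2}e^{\Lambda(\theta)-(1+\theta)\tau-2C_1}
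\ge c\exp\Big(-lR_\nu+t-\frac{(\tau-\Lambda'(0))^2}{c_1l}\Big)
\ge c\exp\Big(-lR_\nu+\frac t4-\frac{3\zeta^2}{c_1l}\Big).
\]
If $3\zeta^2/(c_1l)\le t/8$, then all codewords fail with probability at most $\exp(-ce^{t/8})$. By Hoeffding's inequality this condition holds outside probability $2e^{-ct}$. On average over the codebook, therefore, $\sP(\gamma>t)\le Ce^{-ct}$ for $t\le c_1l/4$. The bound extends to all $t$, with a smaller $c$, because $\gamma\le Cl$. This proves (\ref{mgf}).

Now take $(\alpha_k,\nu_k)$ from Lemma \ref{dual}(b) with $\sum_k\alpha_kH_{\nu_k}\le h(R)+\eta$. Assign $\lfloor\alpha_kn\rfloor$ consecutive samples to $\nu_k$. If $R_{\nu_k}=0$, then $\nu_k$ is concentrated on the bet $u\equiv1$; use this bet and send nothing. Otherwise use blocks of length $\lfloor(m-1)/(H_{\nu_k}+\eta)\rfloor$, followed by at most one shorter block. Use arbitrary bets on the $O(1)$ remaining samples.

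The rate and memory constraints hold. For large $m$, the number of blocks is $N\le(h(R)+3\eta)n/m+C$, and
\[
\Gamma\le\tfrac12N\log(Cm)+\sum_{j=1}^N\gamma_j+C,
\]
where the $\gamma_j$ are independent and satisfy (\ref{mgf}). Markov's inequality gives $\sum_j\gamma_j\le C(N+t)$ outside probability $e^{-t}$. Take $\eta=\delta/4$ and $m_0$ large. \hfill\IEEEQED

\section{Proof of Proposition \ref{conv}}
The proof rests on the following statement about one window. In it, $Z$ represents what was sent during the window, $S$ the state at its end, and $M$ everything that is eventually sent. The lemma is proved in Appendix \ref{appwin}.

\begin{lemma}\label{window}
Fix $a,b$ satisfying (\ref{line}) and $\delta\in(0,\frac12)$. Consider finite random variables with the following properties:
\begin{itemize}
\item $X=X_1^L\sim P^L$, the pair $(Z,S)$ is a function of $X$, and $S$ takes at most $e^m$ values;
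\item $X-(Z,S)-M$ is a Markov chain, and $Z$ is also a function of $M$;
\item $Y=Y_1^L$ has law $W^L(\cdot|X)$ given $(X,M)$, and each $U_i\in\cU$ is a function of $(M,Y_1^{i-1})$.
\end{itemize}
Put
\[
\ell=\log\frac{\sP(X|M)}{P^L(X)}-\sum_{i=1}^L\log U_i(X_i).
\]
Then $\E e^{-\ell}\le1$. Moreover, as $L\to\infty$, uniformly in $m$ and in the variables,
\begin{equation}\label{event}
\sP\Big(\ell\le(\tfrac12-\delta)\log L,\quad aL+b\sum_{i=1}^L\log U_i(X_i)\ge m+\delta L\Big)\to0 .
\end{equation}
\end{lemma}

To prove the proposition, assume $\delta<h(R)$, and choose $a,b$ satisfying (\ref{line}) with $a+bR\ge h(R)-\delta/2$. Then fix a small $\eta\in(0,\frac12)$ and put $q=\lfloor\eta m\rfloor$. Below, $o(1)$ refers to $m\to\infty$, uniformly in $n\ge m$, the sensor and the strategy. Constants that depend on $\eta$ are written $C_\eta$.

\emph{Checkpoints.} Call $0,q,2q,\dots,(\lfloor n/q\rfloor-1)q$ and $n$ checkpoints. For a checkpoint $t$, let $N_t$ be the number of complete groups of $q$ bits sent by time $t$. Let $M$ consist of the message and all the $N_t$. The sequence $(N_t)$ is nondecreasing, so it has at most $2^{n/q+nR/(q\log2)}$ possible values. Thus $M$ takes at most $\exp(nR+C_\eta n/m)$ values.

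For checkpoints $s<t$, define the \emph{loss} and the \emph{load} by
\[
\ell_{s,t}=\log\frac{\sP(X_{s+1}^t|M,X_1^s)}{P^{t-s}(X_{s+1}^t)}-\sum_{s<i\le t}\log U_i(X_i),\qquad
A_{s,t}=\sum_{s<i\le t}\big(a+b\log U_i(X_i)\big).
\]
Both are additive over adjacent intervals. Since $M$ is a function of $X_1^n$,
\begin{equation}\label{total}
\ell_{0,n}=\Gamma-\log\sP(M)-nR,\qquad A_{0,n}=n(a+bR)-b\Gamma .
\end{equation}

\emph{Windows.} A window is an interval $(s,t]$ between checkpoints whose length $L=t-s$ is at most $2m/\eta$. There are at most $C_\eta n/m$ windows. Call a window \emph{heavy} if $A_{s,t}\ge(1+2\eta)m$.

Fix a window and condition on $(X_1^s,Y_1^s)$. Let $Z$ consist of the $N_{t'}$ with $t'\le t$ and the first $qN_t$ bits of the message. Let $S$ consist of $S_t$ and the fewer than $q$ further bits sent by time $t$. Then $S$ takes at most $e^{(1+\eta)m}$ values, and $M$ is a function of $(Z,S,X_{t+1}^n)$. Given $X_1^s$, the sequence $Y_1^s$ is independent of $(X_{s+1}^n,Y_{s+1}^n)$. So Lemma \ref{window} applies with $\ell=\ell_{s,t}$, with memory $(1+\eta)m$, and with $\eta^2/2$ in place of $\delta$. As $\eta m\ge\eta^2L/2$ and $L\ge q$, it gives
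\[
\E\max(-\ell_{s,t},0)\le1,\qquad
\sP\big((s,t]\text{ is heavy and }\ell_{s,t}\le(\tfrac12-\eta)\log q\big)=o(1).
\]
Put $\gamma=(n/m)\sqrt{\log m}$. By Markov's inequality, the following hold together with probability $1-o(1)$:
\begin{enumerate}
\item $-\log\sP(M)\le nR+\gamma$;
\item the negative parts of the losses of all windows sum to at most $\gamma$;
\item at most $\eta n/m$ heavy windows have loss at most $(\frac12-\eta)\log q$.
\end{enumerate}

\emph{Cutting the time axis.} Fix an outcome with these properties. By (\ref{total}), $\Gamma\ge\ell_{0,n}-\gamma\ge-2\gamma$. If $\Gamma>h(R)n\log m/m$, the required bound on $\Gamma$ holds. Otherwise $|\Gamma|=o(n)$, and so $A_{0,n}\ge n(a+bR-\eta)$ for large $m$.

Starting at $0$, advance from checkpoint to checkpoint. Close the current interval as soon as its load reaches $(1+2\eta)m$, its length reaches $m/\eta$, or it ends at $n$. This partitions $(0,n]$ into windows. Each has load at most $(1+2\eta)m+Cq\le(1+C\eta)m$, so there are at least $(a+bR-C\eta)n/m$ of them. At most $\eta n/m+1$ of them are not heavy. Properties 1--3 now give
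\[
\Gamma\ge(\tfrac12-\eta)\log q\,\Big((a+bR-C\eta)\frac nm-1\Big)-2\gamma .
\]
Here $C$ does not depend on $\eta$. Choose $\eta$ small and then $m_0$ large. \hfill\IEEEQED

\section{Proof of Lemma \ref{window}}\label{appwin}
We need an inequality for the level sets of a mixture of product measures. It is proved in Appendix \ref{applevel}.

\begin{lemma}\label{level}
Fix $\chi\ge1$ and an integer $r\ge0$. For $v$ in a finite set, let $k_v(x)=\prod_{i=1}^Lk_{v,i}(x_i)$, where $\E_Pk_{v,i}=1$ and $\chi^{-1}\le k_{v,i}\le\chi$. Let $F=\sum_v\alpha(v)k_v$ for a probability vector $\alpha$. Draw $X$ from $FP^L$. Given $X$, draw the entries of $\bV=(V^1,\dots,V^r)$ independently from the posterior $\alpha(v)k_v(X)/F(X)$.

Let $\pi_\bv$ be the product probability measure proportional to $P^L\prod_{j=1}^rk_{v^j}$; for $r=0$ it is $P^L$. If $s>0$ and the sets $A_\bv\subset\X^L$ satisfy $\pi_\bv(A_\bv)\le e^{-s}$, then for every real $t$,
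\[
\Pr\big(t\le\log F(X)\le t+1,\ X\in A_\bV\big)\le C\sqrt L/s,
\]
where $C$ depends only on $(P,\chi,r)$.
\end{lemma}

\emph{Step 1: a reference law.} Writing $u_i$ for the bet determined by $(w,y_1^{i-1})$, define the probability law
\[
\sQ(M=w,X=x,Y=y)=\sP(M=w)\prod_{i=1}^L\frac{P(x_i)u_i(x_i)}{\E_Pu_i}\,W(y_i|x_i).
\]
Under $\sQ$, the variable $Z$ is read from $M$. Given $(M,Y)$, the $X_i$ are independent under $\sQ$, with laws proportional to $P(x)U_i(x)W(Y_i|x)$. Because $W$ is positive, Lemma \ref{level} applies with $v=(M,Y)$ and a fixed $\chi$. It still applies after conditioning $\sQ$ on any function of $(M,Y)$. On the support of $\sP$,
\begin{equation}\label{ratio}
\log\frac{\sP}{\sQ}=\ell+\sum_i\log\E_PU_i\le\ell ,
\end{equation}
where $\E_PU_i=\sum_xP(x)U_i(x)$. This gives $\E e^{-\ell}\le1$.

Rounding the bets to a $1/L$-net of $\cU$, in the uniform distance between logarithms, changes $\sum_i\log U_i(X_i)$ by at most $1$. After halving $\delta$, we may therefore assume that each $V_i\triangleq(U_i,Y_i)$ takes at most $L^C$ values.

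Suppose that (\ref{event}) fails. Then along some sequence $L\to\infty$, the event $E$ in (\ref{event}) has probability bounded away from zero. Constants may now depend on this bound. We regard $E$ as a subset of the support of $\sP$. By (\ref{ratio}), for every event $A$,
\begin{equation}\label{transfer}
\sP(E\cap A)\le L^{1/2-\delta}\,\sQ(A).
\end{equation}
Call $A$ \emph{negligible} if $\sP(E\cap A)\to0$. Since $\sP(\sP/\sQ<1/L)\le1/L$, outside a negligible event we have on $E$
\begin{equation}\label{fair}
0\le-\sum_i\log\E_PU_i\le2\log L .
\end{equation}

\emph{Step 2: almost nothing has been sent.} Put $\zeta(z)=-\log\sP(Z=z)$ and $F_z(x)=\sQ(x|Z=z)/P^L(x)$. Under $\sP$, the variable $Z$ is a function of $X$. So on the support of $\sP$ we have $\sQ(X,Z)/\sP(X,Z)=F_Z(X)e^{-\zeta(Z)}$. The event $\sQ(X,Z)>L\,\sP(X,Z)$ has $\sP$-probability at most $1/L$, and the event $\sQ(X,Z)<\sP(X,Z)/L$ has $\sQ$-probability at most $1/L$. Thus, outside a negligible event,
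\begin{equation}\label{lev1}
|\log F_Z(X)-\zeta(Z)|\le\log L .
\end{equation}
If $\zeta(z)>L^{1-\delta/2}$, Markov's inequality shows that $\{\log F_z\ge\zeta(z)-\log L\}$ has $P^L$-measure at most $\exp(-\frac12L^{1-\delta/2})$ for large $L$. Apply Lemma \ref{level} with $r=0$ to $\sQ(\cdot|Z=z)$, on $O(\log L)$ unit intervals. It gives
\[
\sQ\big(\zeta(Z)>L^{1-\delta/2}\text{ and (\ref{lev1}) holds}\big)\le CL^{-1/2+\delta/2}\log L .
\]
By (\ref{transfer}) this event is negligible too.

Remove these negligible events from $E$, and set $\mu=\sP(\cdot|E)$. Then
\begin{equation}\label{dom}
\mu\le C\,\sP,\qquad\mu\le CL^{1/2-\delta}\,\sQ .
\end{equation}
Almost surely under $\mu$, (\ref{fair}) and (\ref{lev1}) hold and $\zeta(Z)\le L^{1-\delta/2}$. At most $\exp(L^{1-\delta/2})$ values of $Z$ have the last property, so
\begin{equation}\label{small}
H_\mu(Z,S)\le m+o(L).
\end{equation}

\emph{Step 3: pinning.} Let $J=\lceil\log^2L\rceil$. For any indices $i_1,\dots,i_J$ and large $L$, the chain rule and (\ref{dom}) give
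\[
\sum_{j=1}^J\E_\mu\KL\big(\mu_{V_{i_j}|X,Z,V_{i_1},\dots,V_{i_{j-1}}}\,\big\|\,\sQ_{V_{i_j}|X,Z,V_{i_1},\dots,V_{i_{j-1}}}\big)\le\KL(\mu\|\sQ)\le\log L .
\]
Average over independent uniform indices. It follows that there are $j<J$ and fixed indices $i_1,\dots,i_j$ such that $\Sigma=(Z,V_{i_1},\dots,V_{i_j})$ satisfies
\begin{equation}\label{pin}
\frac1L\sum_{i=1}^L\E_\mu\KL\big(\mu_{V_i|X,\Sigma}\,\|\,\sQ_{V_i|X,\Sigma}\big)\le\frac1{\log L}.
\end{equation}
Given $Z$, the variable $\Sigma$ takes at most $L^{CJ}$ values. Hence each of $\sQ(\Sigma|X,Z)$ and $\sQ(\Sigma|Z)$ lies in $[L^{-CJ-1},1]$ outside $\sQ$-probability $1/L$. Put $F_\sigma(x)=\sQ(x|\Sigma=\sigma)/P^L(x)$. The ratio of these two probabilities is $F_\Sigma(X)/F_Z(X)$. By (\ref{lev1}) and (\ref{dom}), with $\mu$-probability tending to one,
\begin{equation}\label{lev2}
|\log F_\Sigma(X)-\zeta(Z)|\le C\log^3L .
\end{equation}

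\emph{Step 4: the posterior given several replicas.} Fix $r\ge0$. Draw $(X,\Sigma)$ from $\mu$, and then draw $(M^j,Y^j)$, $j=1,\dots,r$, independently from $\mu(\cdot|X,\Sigma)$. Call the resulting law $\sR$. Bold letters collect the $r$ replicas, as in $\bV_i=(U_i^j,Y_i^j)_{j\le r}$. Let $N$ be an independent uniform index in $\{1,\dots,L\}$.

For $\bv=(u^j,y^j)_{j\le r}$, let $\pi(\cdot|\bv)$ be the distribution on $\X$ proportional to $P(x)\prod_ju^j(x)W(y^j|x)$. For a continuous function $\phi$ on $\X\times(\cU\times\Y)^r$, put
\[
\tilde\phi(x,\bv)=\phi(x,\bv)-\sum_{x'}\pi(x'|\bv)\phi(x',\bv).
\]
We claim that
\begin{equation}\label{post}
\E_\sR\,\tilde\phi(X_N,\bV_N)\to0 .
\end{equation}

By (\ref{pin}) and Pinsker's inequality, drawing the replicas from $\sQ(\cdot|X,\Sigma)$ instead changes the law of $(X_N,\bV_N)$ by $o(1)$ in total variation. So let them be drawn in that way. Fix $\eta>0$. For fixed replicas, Hoeffding's inequality shows that
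\[
A=\Big\{x:\Big|\sum_i\tilde\phi(x_i,\bV_i)\Big|>\eta L\Big\}
\]
has measure at most $e^{-cL}$ under $\prod_i\pi(\cdot|\bV_i)$ for large $L$. Apply Lemma \ref{level} to each $\sQ(\cdot|\Sigma=\sigma)$, on $O(\log^3L)$ unit intervals. If $(X,\Sigma)$ were drawn from $\sQ$, the probability that $X\in A$ and (\ref{lev2}) holds would be at most $CL^{-1/2}\log^3L$. By (\ref{dom}), it is at most $CL^{-\delta}\log^3L$ when $(X,\Sigma)$ is drawn from $\mu$. Since (\ref{lev2}) holds with probability tending to one and $\eta$ is arbitrary, (\ref{post}) follows.

\emph{Step 5: the replicas know no more than the state.} Under $\mu$, the variable $Z$ is a function of $X$, and $\Sigma$ is a function of $(M,Y)$. By (\ref{dom}),
\[
\E_\mu\KL(\mu_{M,Y|X,\Sigma}\|\sP_{M,Y|X})=\E_\mu\KL(\mu_{M,Y|X}\|\sP_{M,Y|X})+H_\mu(\Sigma|X)\le C\log^3L .
\]
By additivity and convexity of divergence, $\E\,\KL(\sR_{\bM,\bY|X}\|\sP_{M,Y|X}^{\otimes r})\le Cr\log^3L$. The Markov assumption gives $\sP_{M,Y|X}=\sP_{M|Z,S}\,W^L$. The chain rule therefore yields
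\begin{equation}\label{two}
I_\sR(X;\bM|Z,S)=o(L),\qquad \E\,\KL\big(\sR_{\bY|X,\bM}\,\|\,W^L(\cdot|X)^{\otimes r}\big)=o(L).
\end{equation}
Recall that $\bU_i$ is a function of $(\bM,\bY_1^{i-1})$. Expanding the second quantity in time and using convexity gives
\begin{equation}\label{chan}
\E\,\KL\big(\sR_{\bY_N|X_N,\bU_N}\,\|\,W(\cdot|X_N)^{\otimes r}\big)\to0 .
\end{equation}

By (\ref{small}) and (\ref{two}), $I_\sR(X;\bM)\le m+o(L)$. Let $\Pi$ be the law $P(x)\prod_jW(y^j|x)$ on $\X\times\Y^r$. Then
\[
\E\,\KL(\sR_{X,\bY|\bM}\|\Pi^L)=I_\sR(X;\bM)+\KL(\mu_X\|P^L)+\E\,\KL\big(\sR_{\bY|X,\bM}\|W^L(\cdot|X)^{\otimes r}\big)\le m+o(L).
\]
By the chain rule in time, the left side is at least $\sum_i\E\,\KL(\sR_{X_i|\bM,X_1^{i-1},\bY_1^{i-1}}\|P)$. By convexity this is at least $L\,\E\,\KL(\sR_{X_N|\bU_N}\|P)$. Hence
\begin{equation}\label{info}
I_\sR(X_N;\bU_N)\le m/L+o(1).
\end{equation}

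\emph{Step 6: a single-letter limit.} Let $\rho_i$ be the law of $V_i$ given $(X,\Sigma)$ under $\mu$. Then $(X_N,\rho_N)$ takes values in a compact metric space, and its law does not depend on $r$. The ratio $m/L$ is bounded because $E$ is nonempty. Pass to a subsequence along which $m/L\to\theta$ and $(X_N,\rho_N)$ converges in law.

From now on $(X,\rho)$ denotes this limit, so $X$ is a single letter. Given $(X,\rho)$, let $(U^j,Y^j)_{j\ge1}$ be independent with law $\rho$. For each $r$, the pair $(X_N,\bV_N)$ converges in law to $(X,(U^j,Y^j)_{j\le r})$. We obtain the following facts.
\begin{enumerate}
\item[(A)] Given $\bV=(U^j,Y^j)_{j\le r}$, the law of $X$ is $\pi(\cdot|\bV)$, by (\ref{post}). The case $r=0$ says that $X\sim P$.
\item[(B)] Given $(X,U^1,\dots,U^r)$, the variables $Y^1,\dots,Y^r$ are independent with law $W(\cdot|X)$, by (\ref{chan}).
\item[(C)] $I(X;U^1,\dots,U^r)\le\theta$, by (\ref{info}) and lower semicontinuity of mutual information.
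\item[(D)] $\E_PU^1=1$ almost surely, by (\ref{fair}).
\item[(E)] $a+b\,\E\log U^1(X)\ge\theta+\delta$, by the definition of $E$.
\end{enumerate}
Write the law of $(X,\bV)$ once by (A) and once by (B). Fix $y^1,\dots,y^r$ and cancel the positive factors $W(y^j|x)$. This shows that
\begin{equation}\label{prod}
\Pr(X=x,\ U^1\in du^1,\dots,U^r\in du^r)=P(x)\prod_{j=1}^ru^j(x)\ \sigma_r(du^1,\dots,du^r)
\end{equation}
for a finite measure $\sigma_r$ that does not depend on $x$.

Define a random measure on $\cU$, of bounded total mass, by $\nu(du)=\rho(du\times\Y)/u(X)$. Equation (\ref{prod}) says that $\E[\nu^{\otimes r}|X=x]=\sigma_r$ for all $r$ and $x$. So the joint moments of the bounded variables $\int\phi\,d\nu$, for continuous $\phi$, are the same for every value of $X$. Hence $\nu$ is independent of $X$.

On the event $X=x$ we have $\int u(x)\,\nu(du)=1$. By independence this holds almost surely, for all $x$. Averaging over $x\sim P$ and using (D) shows that $\nu$ has mass one. Thus $\nu\in\cN$ almost surely. Given $(X,\nu)$, the $U^j$ are independent with law $u(X)\nu(du)$. In particular $\E\log U^1(X)=\E R_\nu$.

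If $x$ is $\nu$-equivalent to $X$, then $\prod_{j\le r}U^j(x)/U^j(X)=1$. Otherwise this product tends to $0$ almost surely, by the law of large numbers, because $u(x)\nu(du)$ and $u(X)\nu(du)$ are distinct probability measures. By (\ref{prod}), the posterior of $X$ given $U^1,\dots,U^r$ therefore converges to $P$ conditioned on the $\nu$-class of $X$. Bounded convergence and the independence of $\nu$ and $X$ give $I(X;U^1,\dots,U^r)\to\E H_\nu$. Finally, (C), (\ref{line}) and (E) give
\[
\theta\ge\E H_\nu\ge a+b\,\E R_\nu\ge\theta+\delta ,
\]
which is a contradiction. \hfill\IEEEQED

\section{Proof of Lemma \ref{level}}\label{applevel}
Let $x^{i\to z}$ be $x$ with its $i$th letter replaced by $z$. For a product measure $\pi=\prod_i\pi_i$, put
\[
\cE_\pi(f,g)=\frac12\sum_{i,x,z}\pi(x)\pi_i(z)\big(f(x)-f(x^{i\to z})\big)\big(g(x)-g(x^{i\to z})\big)=\sum_i\E_\pi[(f-\E_if)g],
\]
where $\E_i$ averages the $i$th letter under $\pi_i$. Write $\cE$ when $\pi=P^L$. We use the logarithmic Sobolev inequality
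\[
\E_\pi\Big[f^2\log\frac{f^2}{\E_\pi f^2}\Big]\le C\,\cE_\pi(f,f),
\]
where $C$ depends only on a positive lower bound for the numbers $\pi_i(z)$ (\cite[Th.~A.1]{DSC} and tensorization). By Jensen's inequality it implies
\begin{equation}\label{lsi}
\E_\pi[f^2]\,\log\frac1{\pi(f\ne0)}\le C\,\cE_\pi(f,f).
\end{equation}
This holds uniformly for all $\pi_\bv$, whose marginals lie between $\chi^{-2r}P$ and $\chi^{2r}P$.

Let $g=\min\{\max\{\log F-t+1,0\},3\}$ and $f=\min\{g,1,3-g\}$. Then $f=1$ where $t\le\log F\le t+1$, and $f\neq0$ exactly on $\Omega=\{t-1<\log F<t+2\}$. We may assume that $\Omega$ is nonempty. For each $v$,
\[
\cE(k_v,g)=\E_{k_vP^L}\Big[g(X)\sum_i\Big(1-\frac1{k_{v,i}(X_i)}\Big)\Big]\le3\sqrt{\chi L},
\]
because the summands are independent and centered, with variance at most $\chi$. Averaging over $v$ gives $\cE(F,g)\le3\sqrt{\chi L}$. For any two points $x,x'$,
\[
\big(F(x)-F(x')\big)\big(g(x)-g(x')\big)\ge e^{t-1}\big(g(x)-g(x')\big)^2\ge e^{t-1}\big(f(x)-f(x')\big)^2 .
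\]
Consequently $\cE(f,f)\le Ce^{-t}\sqrt L$.

Define weights $\omega(\bv)$ by $\omega(\bv)\pi_\bv=P^L\prod_j\alpha(v^j)k_{v^j}$. Then $\sum_\bv\omega(\bv)\pi_\bv=F^rP^L$, and $(X,\bV)$ has the law $F(x)^{1-r}\omega(\bv)\pi_\bv(x)$. Changing one letter changes $F$ by a factor of at most $\chi^2$. So $f(x)\ne f(x^{i\to z})$ implies $F(x)\le\chi^2e^{t+2}$. Using this and $\E_{P^L}F=1$, we get
\begin{equation}\label{sums}
\begin{gathered}
\sum_\bv\omega(\bv)\,\cE_{\pi_\bv}(f,f)\le Ce^{rt}\cE(f,f)\le Ce^{(r-1)t}\sqrt L,\\
\sum_\bv\omega(\bv)\,\pi_\bv(\Omega)=\E_{P^L}[F^r1_\Omega]\le Ce^{(r-1)t}.
\end{gathered}
\end{equation}

If $\pi_\bv(\Omega)\le e^{-s/2}$, then (\ref{lsi}) gives $\pi_\bv(f=1)\le(C/s)\,\cE_{\pi_\bv}(f,f)$. Otherwise $\pi_\bv(A_\bv)\le e^{-s/2}\pi_\bv(\Omega)$. In both cases
\[
\pi_\bv(A_\bv\cap\{f=1\})\le\frac Cs\,\cE_{\pi_\bv}(f,f)+e^{-s/2}\pi_\bv(\Omega).
\]
Multiply by $\omega(\bv)$ and sum. Since $F^{1-r}\le Ce^{(1-r)t}$ on $\Omega$, (\ref{sums}) bounds the probability in the lemma by $C(\sqrt L/s+e^{-s/2})$. As $e^{-s/2}\le2/s$, the lemma follows. \hfill\IEEEQED

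\section{Proof of Lemma \ref{dual}}\label{appdual}
We use the envelope description of \cite{WW}. Let $\lambda$ be any supergradient of the concave function $\xi$ at $R$. It is positive because $\xi(R)<\xi(\infty)$. Put $\Phi(Q)=G(Q)-\lambda\KL(Q\|P)$. The concave envelope of $\Phi$ at $P$ equals $\max_U\E\Phi(P_{X|U})=\xi(R)-\lambda R$. Since $P$ is interior to the simplex, there is $\psi$ with
\[
\Phi(Q)\le\E_Q\psi\quad\text{for all }Q,\qquad\E_P\psi=\xi(R)-\lambda R .
\]
Call $Q$ a \emph{contact point} if equality holds. A channel is \emph{$\lambda$-optimal} if it maximizes $\E\Phi(P_{X|U})$, that is, if all its posteriors are contact points.

For $u=e^{(g-\psi)/\lambda}$ and any $Q$,
\[
\lambda\big(\E_Q\log u-\KL(Q\|P)\big)=\big(\E_Qg-G(Q)\big)+\big(\Phi(Q)-\E_Q\psi\big)\le0 .
\]
The left side has maximum $\lambda\log\E_Pu$, attained only at $Q\propto uP$. This proves (a). It also shows that the contact points are exactly the measures $uP$ with $u\in\cU$ and $\E_Pu=1$. More precisely, a contact point $Q$ satisfies $\lambda\log(Q/P)=g-\psi$ for every $g$ that attains $G(Q)$.

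A channel that attains $\xi(R)$ is $\lambda$-optimal for every supergradient $\lambda$. If there were two supergradients, each of its posteriors would satisfy $(\lambda_1-\lambda_2)\log(Q/P)=\psi_2-\psi_1$. All the posteriors would then coincide, giving $\xi(R)=\xi(0)$. So $\xi'(R)$ exists.

For (b), let $(K,T,U)$ be feasible in (\ref{h}). Then $\E\Phi(P_{X|U,K})\ge\xi(R)-\lambda R$. Hence $I(U;X|K)=R$, and the channel given $K=k$ is $\lambda$-optimal for each $k$. Let $\nu_k$ be the law, given $K=k$, of the function $P_{X|U,K}/P$. Then $\nu_k\in\cN$ and $R_{\nu_k}=I(U;X|K=k)$. Letters with the same value of $T$ are $\nu_k$-equivalent, so $H_{\nu_k}\le H(T|K=k)$.

Conversely, every $\nu\in\cN$ is concentrated on $\{\E_Pu=1\}$, by (a). Given $(\alpha_k,\nu_k)$ as in (b), take $K\sim\alpha$, let $T$ be the $\nu_K$-class of $X$, and set $\Pr(U=u|x,k)=u(x)\nu_k(u)$. The posteriors $uP$ are contact points and $I(U;X|K)=R$. So the triple is feasible, and $H(T|K)=\sum_k\alpha_kH_{\nu_k}$.

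For (c), note that $\cN$ is weakly compact and $R_\nu$ is continuous. Also $H_\nu$ is lower semicontinuous, because two letters that are inequivalent for $\nu$ are inequivalent for all nearby measures. Thus
\[
\mathcal K=\{(R_\nu,t):\nu\in\cN,\ H_\nu\le t\le H(X)\}
\]
is compact, and so is its convex hull. By Carath\'eodory's theorem, any $\nu\in\cN$ can be replaced by an element of $\cN$ that is carried by finitely many points of its support and has the same $R_\nu$. This does not increase $H_\nu$. By (b), $h(R)$ is then the least $t$ with $(R,t)\in\operatorname{conv}\mathcal K$. Strictly separating $(R,h(R)-\eta)$ from $\operatorname{conv}\mathcal K$, for each $\eta>0$, gives (c). \hfill\IEEEQED

\section{Storage Entropy in the Examples}\label{appex}
\emph{Binary $\Y$.} If $\xi(R)>\lambda R$, then $\Phi(P)=0<\E_P\psi$, so $P$ is not a contact point. Every $\nu\in\cN$ therefore has two distinct bets $u,\bar u$ in its support, arising from some $p\ne\bar p$. For $x\ne x'$,
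\[
\lambda\log\frac{u(x)\bar u(x')}{u(x')\bar u(x)}=\big(W(1|x)-W(1|x')\big)\log\frac{p(1)\bar p(0)}{p(0)\bar p(1)}\ne0 .
\]
No two letters are equivalent, so $h(R)=H(X)$. For the binary symmetric pair, $\xi(R)=\log2-H_b(d')$ is strictly concave on $[0,\log2]$ \cite{WZ}, so the condition $\xi(R)>\lambda R$ holds.

\emph{Two components.} For the $j$th pair alone, strict concavity shows that the $\lambda$-optimal posteriors are $d_j$ and $1-d_j$ for a single $d_j\le\frac12$. Moreover, $d_j=\frac12$ exactly when $\lambda$ is at least the initial slope $(1-2p_j)^2$. For the product,
\[
I(U;Y)-\lambda I(U;X)\le\big[I(U;Y')-\lambda I(U;X')\big]+\big[I(U,X';Y'')-\lambda I(U,X';X'')\big],
\]
and the same holds with the components exchanged. Independent optimal channels attain equality and maximize both brackets. So every $\lambda$-optimal $U$ maximizes all four brackets.

It follows that $\Pr(X'=1|U)$ and $\Pr(X'=1|U,X'')$ both lie in $\{d_1,1-d_1\}$, and hence coincide. Their common value has mean $\frac12$ given $X''$. If $d_1<\frac12$, this function of $U$ is therefore the output of a binary symmetric channel with input $X'$ and crossover $d_1$, whatever the value of $X''$. So $(K,T)$ must determine $X'$. The same argument applies to $X''$, which gives $h(R)=2\log2$ when $d_2<\frac12$.

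If $d_2=\frac12$, every $\lambda$-optimal channel has rate $\log2-H_b(d_1)$, which must equal $R>0$. Then $T=X'$ is both necessary and sufficient, and $h(R)=\log2$.

\end{document}
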